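# Neural state-action control barrier functions: The exact worst-case number of input-dependent neurons for contractive safe sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A state-action control barrier function (SACBF) enforces safety through one constraint on the control input. If the SACBF is a neural network, only the neurons that depend on the input enter the online optimization problem. This paper determines how many such neurons are needed in the worst case, when the part of the network that depends only on the state is unrestricted and linear skip connections are allowed. For systems with continuous dynamics, $n$ states and $m$ inputs, and for compact safe sets of contractive-set control barrier functions, the number is exactly $nm+n+m$. This holds for ReLU, softplus, tanh and other standard activations. One layer of this size certifies the whole safe set, tolerates sufficiently small learning errors, and modifies a given continuous policy almost minimally. With one neuron fewer, there is a polynomial system whose maximal safe set is the unit ball, but for which no network of any depth certifies a ball of a prescribed small radius. The lower bound extends to every o-minimal parameterization with fewer than $nm+n+m$ state-dependent coefficients besides an offset. If $n\ge m+2$, the count is also exact for control-affine systems with non-convex state constraints.

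## I. Introduction

Learned controllers are often combined with a safety filter, which replaces an unsafe input by a nearby safe one. He, Shi, van den Boom and De Schutter [1] proposed to base this filter on a state-action control barrier function (SACBF) $Q$, so that the online constraint $Q(x,u)\le0$ contains no model. They consider two parameterizations. A convex quadratic function of $u$ gives a fast filter but has limited expressive power. A general neural network (NN) in $(x,u)$ is a universal approximator but gives a harder online problem. Learned state-action certificates have since been used in model-free control [2], robust control [3] and constrained policy training [4].

There is a large design space between these two choices. Once the state is measured, every neuron that does not depend on $u$ is a constant. Only the other neurons appear in the optimization problem, for instance as binary variables in the mixed-integer encoding of a ReLU network [6]. Critics in reinforcement learning (RL) sometimes receive the action only in a late layer [5], which limits the number of such neurons. It is natural to ask how small this number can be before safe states are lost.

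Existing expressiveness results do not answer this question. The converse theorem in [2] gives a continuous SACBF without a bound on its size. Minimal-width theorems [7] and bounds for embedding networks and hypernetworks [8] concern the approximation of function values, and their neuron counts grow with the required accuracy. Implicit models represent discontinuous policies as minimizers of an NN [9] or a polynomial [10], but these works give no size that is uniform over all targets. Sontag [11] showed that explicit stabilizing feedback may need two hidden layers, which is a statement about depth. Topological obstructions to safe control [12], [13] concern the existence of continuous controllers and barrier functions. To our knowledge, neither a system-independent upper bound nor a sharp lower bound on the number of input-dependent neurons has been published.

Let $n$ and $m$ be the state and input dimensions, and put

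$$p^*:=nm+n+m=(n+1)(m+1)-1 .$$

This paper makes two contributions.

**(i) A construction whose online size depends only on the dimensions:** Every compact safe set of a contractive-set control barrier function (CBF) is certified by an SACBF with $p^*$ input-dependent neurons in a single layer. The result covers ramp-like activations such as ReLU and sigmoidal ones such as tanh. The state-dependent part of the network may be large.

**(ii) A matching lower bound for every depth:** No architecture with a standard activation and fewer than $p^*$ input-dependent neurons has this property. The bound is proved for all tame (o-minimal) parameterizations, even if their constant weights are tuned to the system and are arbitrarily large.

Several tools are classical. The covering argument that produces $n+1$ candidate inputs is the one used for the complexity of motion planning [14]. The lower bound uses the Knaster–Kuratowski–Mazurkiewicz (KKM) lemma [17], a grid count from tame geometry [16], and a dimension count in the spirit of Sontag's parameter bound for classifiers [15]. The new steps are the one-layer constructions and the argument that forces $(n+1)m$ positions and $n$ relative levels of local minima to vary independently.

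## II. Preliminaries and problem formulation

### A. Preliminaries

The system is

$$x_{t+1}=f(x_t,u_t),\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m, \tag{1}$$

where $n,m\ge1$, $f$ is continuous and $f(0,0)=0$. The state constraint set $X=\{x: h(x)\le0\}$ is compact, with $h$ continuous. The input constraint set $U$ is a compact convex polytope with non-empty interior and is fixed throughout. The norm is Euclidean, $e_1,e_2,\dots$ are the standard basis vectors, and $u_1$ denotes the first coordinate of $u$.

### B. Barrier functions

The next two notions are from [1].

**Definition 1 (Contractive-set CBF).** Let $\lambda>0$. A continuous $B:\mathbb R^n\to\mathbb R$ is a *$\lambda$-contractive-set CBF* if its safe set $\mathcal S_B=\{x:B(x)\le0\}$ is a non-empty subset of $X$ and $\min_{u\in U}B(f(x,u))\le-\lambda$ on $\mathcal S_B$. An ordinary CBF satisfies the same conditions with $\lambda=0$.

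**Definition 2 (SACBF).** A continuous $Q:\mathbb R^n\times U\to\mathbb R$ is an *SACBF with safe set $\mathcal S_Q$* if

1. $\emptyset\ne\mathcal S_Q\subseteq X$;
2. each $x\in\mathcal S_Q$ admits a $u\in U$ with $Q(x,u)\le0$;
3. $f(x,u)\in\mathcal S_Q$ whenever $x\in\mathcal S_Q$, $u\in U$ and $Q(x,u)\le0$.

For any nominal policy $\pi_0$, the safety filter

$$\min_{u\in U}\ \|u-\pi_0(x)\|\quad\text{s.t.}\quad Q(x,u)\le0 \tag{2}$$

is then recursively feasible from $\mathcal S_Q$ and keeps the state in $\mathcal S_Q$.

### C. The online part of a parameterization

We study functions of the form

$$Q(x,u)=q(x)+H_\theta(b(x),u), \tag{3}$$

where the offset $q:\mathbb R^n\to\mathbb R$ and the encoder $b:\mathbb R^n\to\mathbb R^p$ are arbitrary continuous maps. The *head* $H$ is a continuous function of $(\theta,b,u)\in\mathbb R^s\times\mathbb R^p\times\mathbb R^m$. The vector $\theta$ may depend on the system but not on the state. We call $p$ the *size* of the head.

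A *neural head* with continuous activation $\sigma$ is given by

$$y_k=\sigma\Big(w_k^Tu+\sum_{l<k}v_{kl}y_l+b_k\Big),\quad k=1,\dots,p,\qquad H_\theta(b,u)=c^Tu+\sum_{k=1}^pa_ky_k, \tag{4}$$

with $\theta=(w,v,a,c)$. It has *one layer* if all $v_{kl}$ vanish. Any feedforward NN in $(x,u)$ with activation $\sigma$ and an affine output has the form (3)–(4) if at most $p$ of its neurons can be reached from $u$. This holds for any depth and any skip connections, because the other neurons contribute only to $q$ and $b$.

**Definition 3 (Activations).** A continuous $\sigma$ is *ramp-like* if $\sigma(t)/t$ has finite and different limits as $t\to\pm\infty$. It is *sigmoidal* if it is bounded, non-decreasing and non-constant.

**Definition 4 (Tame functions).** A function is *tame* if it is definable in an o-minimal expansion of the real field [18].

By Wilkie's theorem [19], every function built from finitely many arithmetic operations, comparisons, exponentials and logarithms is tame. Thus ReLU, leaky ReLU, ELU, softplus and SiLU are tame and ramp-like, while tanh and the logistic function are tame and sigmoidal. If $\sigma$ is tame, so is the head (4).

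*Problem P1: sufficient size.* Is there a size, depending only on $n$ and $m$, at which neural heads certify the safe set of every contractive-set CBF?

*Problem P2: necessary size.* What is the least such size, and can depth or a different tame head reduce it?

## III. SACBFs with a small head

Let $S\subset\mathbb R^n$ be compact. Call $W\subseteq S\times U$ *admissible* if it is relatively open and each $x\in S$ has some $u$ with $(x,u)\in W$. A continuous $G:S\times U\to\mathbb R$ *selects from $W$* if $(x,u)\in W$ whenever $u$ minimizes $G(x,\cdot)$ over $U$.

To address Problem P1, we construct a head that selects from a set of safe state-input pairs. A single continuous policy with graph in $W$ need not exist. However, $n+1$ continuous policies can share the task, and they can be kept in a fixed order.

**Lemma 1 (Ordered candidates).** If $W$ is admissible, there are constants $\gamma,\rho>0$ and continuous maps $z_j:S\to U$ and $g_j:S\to[0,1]$, $j=0,\dots,n$, such that for every $x\in S$:

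1. the first coordinates $s_j:=e_1^Tz_j$ satisfy $s_j(x)-s_{j-1}(x)\ge\gamma$ for $j=1,\dots,n$;
2. $\max_jg_j(x)=1$;
3. if $g_j(x)>0$, $u\in U$ and $\|u-z_j(x)\|\le\rho$, then $(x,u)\in W$.

The proof is in Appendix A.

The ordering lets one layer handle all candidates, by means of almost parallel weight vectors. For $\kappa>0$, put $d_l=e_1/m+\kappa e_l$ for $2\le l\le m$, and $d_1=e_1-\sum_{l\ge2}d_l$. These vectors form a basis of $\mathbb R^m$ and sum to $e_1$. Fix $\kappa$ so small that

$$|d_l^Tv-v_1/m|\le\frac{\gamma}{4m}\qquad\text{for all }v\in U-U,\ \ l=1,\dots,m. \tag{5}$$

For ReLU we use

$$G(x,u)=\sum_{j=0}^n\sum_{l=1}^m\big|d_l^T(u-z_j(x))\big|-\sum_{j=1}^n|u_1-\tau_j(x)|, \tag{6}$$

where $\tau_j=\frac12\big(s_{j-1}+s_j+\gamma(g_{j-1}-g_j)\big)$. The first $(n+1)m$ terms create a well at each candidate. The last $n$ terms separate the wells and set their relative depths. Since $|t|=2\max\{t,0\}-t$, this is a one-layer ReLU head of size $p^*$ plus a function of $x$.

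**Lemma 2 (Selection by one layer).** Let $\sigma$ be ramp-like or sigmoidal, and let $W$ be admissible. There are a one-layer neural head of size $p^*$ and a continuous $b$ such that $H_\theta(b(x),u)$ selects from $W$.

Appendix B gives the proof, including a separate construction for sigmoidal activations.

To measure how much the filter modifies a policy, we compare it with the model-based filter that uses the full contraction margin:

$$D(x):=\min\{\|u-\pi_0(x)\|:\ u\in U,\ B(f(x,u))\le-\lambda\}.$$

**Theorem 1 (Sufficiency).** Let $\sigma$ be ramp-like or sigmoidal. Let $B$ be a $\lambda$-contractive-set CBF for (1), let $\pi_0:\mathcal S_B\to\mathbb R^m$ be continuous, and let $\varepsilon\in(0,\lambda]$. There are a function $Q$ of the form (3), with a one-layer neural head of size $p^*$, and a constant $\Delta>0$ with the following property. For every continuous $\hat Q$ with $|\hat Q-Q|\le\Delta$ on $\mathcal S_B\times U$:

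1. $\hat Q$ is an SACBF with safe set $\mathcal S_B$;
2. every $(x,u)\in\mathcal S_B\times U$ with $\hat Q(x,u)\le0$ satisfies

$$B(f(x,u))<-\lambda+\varepsilon,\qquad\|u-\pi_0(x)\|<D(x)+\varepsilon. \tag{7}$$

The proof is in Appendix C. The size of the head does not depend on $f$, $B$, $\pi_0$ or $\varepsilon$. Safety holds for every nominal policy, whereas the second bound in (7) refers to the policy for which $Q$ was built.

The activations in Definition 3 are not polynomials, so $q$ and $b$ can be approximated uniformly on $\mathcal S_B$ by NNs with the same activation [20]. Therefore $\hat Q$ can be taken to be a feedforward NN with skip connections and $p^*$ input-dependent neurons.

## IV. Limitations of smaller heads

To address Problem P2, we use safe input sets that consist of $n+1$ small islands. Let

$$T=\Big\{t\in\mathbb R^{n+1}:\ t_i\ge0,\ \textstyle\sum_{i=0}^nt_i=1\Big\}.$$

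The state ranges over a copy of $T$, and island $i$ is available only where $t_i>0$. The KKM lemma forces the head to have minima in all islands at once, with any prescribed small differences between their values. The positions of the minima account for $(n+1)m$ degrees of freedom and the differences for $n$ more. Tameness turns this count into a finite test that is valid for all weights $\theta$.

**Lemma 3 (A finite obstruction).** Let $H$ be a tame head of size $p<p^*$. There is a finite family of tuples $(K_0^\alpha,\dots,K_n^\alpha)$, each consisting of pairwise disjoint closed cubes in $\operatorname{int}U$, with the following property. There is no $\theta$ for which continuous maps $q^\alpha:T\to\mathbb R$ and $b^\alpha:T\to\mathbb R^p$ exist such that, for all $\alpha$ and all $t\in T$,

$$\emptyset\ne\{u\in U:\ q^\alpha(t)+H_\theta(b^\alpha(t),u)\le0\}\subseteq\bigcup_{i:\,t_i>0}\operatorname{int}K_i^\alpha . \tag{8}$$

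The proof is in Appendix D. Appendix E realizes these tests in a single control system, which gives the following result.

**Theorem 2 (Necessity).** Let $H$ be a tame head of size $p<p^*$.

1. For each $\varepsilon\in(0,1]$, there is a polynomial system (1), with $X$ the closed unit ball, such that $B(x)=\|x\|^2-1$ is a $\frac12$-contractive-set CBF, but no SACBF of the form (3) has a safe set containing a closed ball of radius $\varepsilon$.
2. If $n\ge m+2$, there are a smooth control-affine system and a compact, disconnected set $X$ such that $X$ is the safe set of a contractive-set CBF, but not of any SACBF of the form (3).

Both statements hold for all choices of $\theta$ and of continuous $q$ and $b$.

## V. Consequences and discussion

### A. The exact size

The head (4) with $p=p^*-1$ includes all smaller neural heads, by setting weights to zero. Theorems 1 and 2 therefore settle both problems.

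**Corollary 1.** Let $\sigma$ be tame, and either ramp-like or sigmoidal. The least $p$ such that, for every system (1), the safe set of every contractive-set CBF is the safe set of an SACBF of the form (3)–(4) is

$$p=nm+n+m.$$

The value is the same for one layer and for arbitrary depth. If $n\ge m+2$, it is unchanged when only control-affine systems are considered.

The same number applies to greedy policies in RL.

**Corollary 2.** Let $S\subset\mathbb R^n$ be the closed unit ball, and let $\sigma$ be ramp-like or sigmoidal. For every continuous $J:S\times U\to\mathbb R$ and $\varepsilon>0$, there are a one-layer neural head of size $p^*$ and a continuous $b$ such that, for all $x\in S$, every minimizer of $H_\theta(b(x),\cdot)$ on $U$ is $\varepsilon$-optimal for $J(x,\cdot)$. No tame head of smaller size has this property for all $J$ and $\varepsilon$.

The proof is in Appendix F.

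### B. Discussion

*Contractivity cannot be omitted.* Let $n=m=1$, $X=[-1,0]$ and $U=[0,1]$. Choose a sequence $(r_j)_{j\ge1}$ in $\{1,\frac12,\frac13,\dots\}$ that takes each of these values infinitely often. Let $E$ be the closure of $\bigcup_j[-\frac1j,-\frac1{j+1}]\times\{r_j\}$, and put $f(x,u)=\operatorname{dist}((x,u),E)$. Then $f(x,u)\in X$ exactly on $E$, and $B(x)=x(x+1)$ is an ordinary CBF with safe set $X$.

An SACBF with safe set $X$ must accept $r_j$ at the midpoint of the $j$th interval. By continuity, it accepts every $1/k$ at $x=0$. Hence $\{u\in U:Q(0,u)\le0\}$ is countably infinite, which is impossible for a tame head of any size.

*Other parameterizations.* Theorem 2 counts state-dependent scalars, whatever their role. It therefore also applies to polynomials in $u$ and to hypernetworks. Letting weights depend on the state might save neurons, but at least $p^*$ state-dependent coefficients are still needed besides the offset.

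*Online computation.* In (6), only $n$ terms are concave, and their kinks are parallel hyperplanes. Problem (2) is a convex quadratic program on each of the resulting slabs. This remains true when $q$ and $b$ are learned inexactly. Theorem 2 concerns representation size and is not a lower bound on running time.

*Scope.* The results do not bound the size of the encoder or the tolerance $\Delta$. The constructed SACBF retains every state of $\mathcal S_B$, but it may reject many safe inputs. In Theorem 2(1), every ball of radius $\varepsilon$ contains an uncertified state, but no claim is made about the volume of these states.

## VI. Case study

We apply the results analytically to the inverted pendulum with elastic walls in [1], for which $n=2$ and $m=1$. The fully parameterized SACBF used there has hidden layers of 16, 64 and 8 tanh neurons, so 88 neurons enter the online problem.

Here $p^*=5$. By Theorem 1, the safe set of any contractive-set CBF for this system can be certified with five input-dependent tanh neurons. With ReLU, the SACBF takes the form

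$$Q(x,u)=q(x)+|u-s_0(x)|-|u-\tau_1(x)|+|u-s_1(x)|-|u-\tau_2(x)|+|u-s_2(x)|.$$

Its feasible set is a union of at most three intervals, so (2) is solved by comparing at most three projections. A particular system such as this pendulum may need fewer neurons. By Theorem 2, four neurons fail for some system of the same dimensions, however they are connected. No training experiment is reported here.

## VII. Conclusions and future work

For compact safe sets of contractive-set CBFs and standard activations, the worst-case number of input-dependent neurons in an SACBF is $nm+n+m$. One layer attains this number, and depth does not reduce it. All further complexity of the system can be placed in an encoder that is evaluated once per time step.

Open problems include the exact size for control-affine systems with $n\le m+1$, the best tolerance $\Delta$ under bounded weights, and the training of heads of minimal size from transition data.

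## Appendix

### A. Proof of Lemma 1

Since $W$ is admissible and $U$ is the closure of its interior, each $x\in S$ has a relatively open neighborhood $V$ and an open ball $O\subset\operatorname{int}U$ with $V\times O\subseteq W$. Every open cover of a compact subset of $\mathbb R^n$ has a finite open refinement in which each point belongs to at most $n+1$ sets [21]. We thus obtain such a cover $V_1,\dots,V_k$ of $S$, and open balls $O_i$ with $V_i\times O_i\subseteq W$.

Choose $\bar u_i\in O_i$, and number the sets so that $e_1^T\bar u_1\le\dots\le e_1^T\bar u_k$. Let $\phi_1,\dots,\phi_k$ be a continuous partition of unity subordinate to the cover. Put $\Phi_0=0$ and $\Phi_i=\phi_1+\dots+\phi_i$. With $I_j=\big(\frac j{n+1},\frac{j+1}{n+1}\big)$, define

$$z_j(x)=(n+1)\sum_{i=1}^k\operatorname{length}\big(I_j\cap[\Phi_{i-1}(x),\Phi_i(x)]\big)\,\bar u_i+j\gamma e_1 .$$

These maps are continuous. The first term lies in the convex hull of the $\bar u_i$, which is a compact subset of $\operatorname{int}U$. Fix $\gamma>0$ so small that $z_j(x)\in U$ and $\bar u_i+j\gamma e_1\in O_i$ for all $i$, $j$ and $x$.

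The first term is the average over $I_j$ of the step function that equals $\bar u_i$ on $(\Phi_{i-1}(x),\Phi_i(x)]$. The first coordinate of this step function is non-decreasing, which proves property 1.

At most $n+1$ of the numbers $\phi_i(x)$ are non-zero. Hence the $\Phi_i(x)$ take at most $n$ values in $(0,1)$, and one of the $n+1$ intervals $I_j$ contains none of them. For this $j$, we have $I_j\subseteq[\Phi_{i-1}(x),\Phi_i(x)]$ for some $i$. Then $x\in V_i$ and $z_j(x)=\bar u_i+j\gamma e_1\in O_i$, so $(x,z_j(x))\in W$.

Let $F=(S\times U)\setminus W$. If $F$ is empty, take $g_j=1$ and any $\rho>0$. Otherwise $F$ is compact, and we put $r_j(x)=\operatorname{dist}((x,z_j(x)),F)$. The continuous function $\max_jr_j$ is positive on $S$, so it is at least $2\rho$ for some $\rho>0$. The functions $g_j=\min\{1,\max\{0,r_j/\rho-1\}\}$ satisfy properties 2 and 3. $\square$

### B. Proof of Lemma 2

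We may assume that $F=(S\times U)\setminus W$ is non-empty. By compactness, a continuous $G$ selects from $W$ if and only if

$$\min_{(x,u)\in F}\Big(G(x,u)-\min_{u'\in U}G(x,u')\Big)>0. \tag{9}$$

This condition is preserved by small uniform perturbations and by adding a continuous function of $x$. We use the data of Lemma 1 and the vectors $d_l$ in (5), and we omit the argument $x$.

**Ramp-like activations.** We first show that (6) selects from $W$. Define

$$Z(r)=\sum_{j=0}^n|r-s_j|-\sum_{j=1}^n|r-\tau_j|,\qquad r\in\mathbb R.$$

By property 1, $\tau_j\in[s_{j-1},s_j]$. The slope of $Z$ is $-1$ on $(-\infty,s_0)$ and on each $(\tau_j,s_j)$. It is $+1$ on each $(s_{j-1},\tau_j)$ and on $(s_n,\infty)$. Hence every minimizer of $Z$ is one of the $s_j$. Moreover,

$$Z(s_j)-Z(s_{j-1})=2\tau_j-s_{j-1}-s_j=\gamma(g_{j-1}-g_j).$$

Thus $Z(s_j)+\gamma g_j$ does not depend on $j$, and the minimizers of $Z$ are exactly the $s_k$ with $g_k=1$.

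The norm $\|v\|_d:=\sum_l|d_l^Tv|$ satisfies $\|v\|_d\ge|v_1|$, with equality when all $d_l^Tv$ have the same sign. By (5) and property 1, equality holds for $v=z_k-z_j$. Therefore

$$G(u)=Z(u_1)+\sum_{j=0}^n\big(\|u-z_j\|_d-|u_1-s_j|\big)\ge Z(u_1),$$

with equality at every $z_k$. It follows that $\min_UG=\min Z$. A minimizer $u$ of $G$ has $u_1=s_k$ for some $k$ with $g_k=1$, and every summand above vanishes at $u$. The $k$th summand then gives $u=z_k$. By property 3, $(x,u)\in W$.

Now let $k_\pm=\lim_{t\to\pm\infty}\sigma(t)/t$. As $M\to\infty$,

$$\frac{\sigma(Mt)}M\to\frac{k_++k_-}2\,t+\frac{k_+-k_-}2\,|t|$$

uniformly on bounded sets. Since $k_+\ne k_-$, each of the $p^*$ absolute values in (6) is a uniform limit on $S\times U$ of a multiple of one neuron plus a multiple of its argument. These last terms sum to $c^Tu$, with $c$ constant, plus a function of $x$. For large $M$, (9) shows that the resulting head selects from $W$.

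**Sigmoidal activations.** After changing output weights and an additive constant, we may assume that $\sigma$ has limits $0$ at $-\infty$ and $1$ at $+\infty$. Put $d_0=-e_1$. Since $d_1,\dots,d_m$ is a basis and $\sum_{l=0}^md_l=0$, there is a $c_0>0$ with

$$\max_{0\le l\le m}d_l^Tv\ge c_0\|v\|\qquad\text{for all }v\in\mathbb R^m. \tag{10}$$

Set

$$\delta=\min\Big\{\frac\gamma{8m},\frac{c_0\rho}2\Big\},\qquad\eta=\frac1{8m\operatorname{diam}U},\qquad\beta=1-\frac1{2m},\qquad\delta_j=(2g_j-1)\delta .$$

Write $\sigma_M(t)=\sigma(Mt)$, and define

$$
\begin{aligned}
G_0&=\frac1m\sum_{l=1}^m\sigma_M\big(d_l^T(u-z_0)-\delta\big)-1,\\
G_j&=\frac1m\sum_{l=1}^m\sigma_M\big(d_l^T(u-z_j)-\delta_j\big)+\sigma_M\big(d_0^T(u-z_j)-\delta_j\big)-1,\qquad1\le j\le n,\\
G&=\beta G_0+\sum_{j=1}^nG_j-\eta(u_1-s_0).
\end{aligned}
$$

Up to a function of $x$, this is a one-layer head with $m+n(m+1)=p^*$ neurons. Its linear term has absolute value at most $1/(8m)$ on $U$.

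Below, $o(1)$ tends to zero as $M\to\infty$, uniformly on $S\times U$. The sets $R_0=\{u:u_1<s_0+\gamma/2\}$ and $R_j=\{u:|u_1-s_j|<\gamma/2\}$, $j\ge1$, are pairwise disjoint, and $z_j\in R_j$. We use three estimates.

- **(a)** If $u\notin R_j$, then $G_j(u)=o(1)$. Indeed, by (5), the arguments with $l\ge1$ all have the sign of $u_1-s_j$. The argument with $l=0$, if present, has the opposite sign. All arguments have absolute value at least $\delta$.
- **(b)** Let $j\ge1$. If $g_j=1$, then $G_j(z_j)=-1+o(1)$. If $g_j=0$ or $\|u-z_j\|>\rho$, then by (10) some argument is at least $\delta$, so $G_j(u)\ge-1+1/m-o(1)$.
- **(c)** We have $G_0\ge-1$ and $G_0(z_0)=-1+o(1)$. If $d_l^T(u-z_0)>2\delta$ for some $l\ge1$, then $G_0(u)\ge-1+1/m-o(1)$.

Let $M$ be large, and let $u$ minimize $G$ on $U$. Then

$$G(u)\le G(z_0)=-\beta+o(1). \tag{11}$$

Outside all the $R_j$, (a) gives $G\ge-1/(8m)-o(1)$. Since $\beta\ge\frac12$, the point $u$ lies in some $R_j$.

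Suppose $j\ge1$. If $g_j=0$ or $\|u-z_j\|>\rho$, then (a) and (b) give $G(u)\ge-\beta+3/(8m)-o(1)$, contradicting (11). Hence $(x,u)\in W$ by property 3.

Suppose $j=0$, and put $v=u-z_0$. By (a) and (c),

$$G(u)\ge-\beta-\eta v_1-o(1)\ge-\beta-\frac1{8m}-o(1). \tag{12}$$

If $g_k=1$ for some $k\ge1$, then $G(z_k)\le-1+o(1)=-\beta-1/(2m)+o(1)$, which contradicts the minimality of $u$. Thus $g_0=1$.

If $d_l^Tv>2\delta$ for some $l\ge1$, then (c) gives $G(u)\ge-\beta+\beta/m-1/(8m)-o(1)$, contradicting (11). In addition, (11) and (12) give $d_0^Tv=-v_1\le o(1)$. For large $M$ we therefore have $d_l^Tv\le2\delta$ for all $l=0,\dots,m$. By (10), $\|v\|\le\rho$, and property 3 gives $(x,u)\in W$. $\square$

### C. Proof of Theorem 1

The set $S=\mathcal S_B$ is compact. So is $\{(x,u)\in S\times U:B(f(x,u))\le-\lambda\}$, and its fibers over $S$ are non-empty. Passing to convergent subsequences of minimizers shows that $D$ is lower semicontinuous. Hence the set $W$ of pairs satisfying (7) is relatively open. It contains $(x,u)$ whenever $u$ attains the minimum defining $D(x)$, so $W$ is admissible.

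Let $G(x,u)=H_\theta(b(x),u)$ be given by Lemma 2. Let $4\Delta$ be the left-hand side of (9), or take $\Delta=1$ if $W=S\times U$. Put

$$q(x)=-\min_{u\in U}G(x,u)-2\Delta . \tag{13}$$

Extend $q$ and $b$ continuously to $\mathbb R^n$ by Tietze's theorem, and let $Q=q+G$. Then $\min_{u\in U}Q(x,u)=-2\Delta$ on $S$, and $Q\ge2\Delta$ on $(S\times U)\setminus W$.

If $|\hat Q-Q|\le\Delta$, the constraint $\hat Q(x,u)\le0$ is therefore feasible at every $x\in S$, and it implies (7). Since $\varepsilon\le\lambda$, it also implies $f(x,u)\in S$. This verifies Definition 2. $\square$

### D. Proof of Lemma 3

We work in an o-minimal structure in which $H$ is definable, and use the following facts [18, Chs. 1, 3, 4].

- **(O1)** Sets described by first-order formulas in definable data are definable. A countable definable set is finite.
- **(O2)** A definable subset of $\mathbb R^N$ has dimension $N$ exactly when it has non-empty interior. Closure preserves dimension, and definable maps do not increase it. For a definable family $(A_y)$, the set $Y$ of parameters with $\dim A_y=d$ is definable, and $\{(y,z):y\in Y,\ z\in A_y\}$ has dimension $\dim Y+d$.
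- **(O3)** The members of a definable family have a uniformly bounded number of connected components.

We also use the KKM lemma [17] in the following form: if closed sets $C_0,\dots,C_n$ cover $T$ and $t_i>0$ on $C_i$ for each $i$, then they have a common point.

**Step 1: Configurations of local minima.** Let $\Lambda(\theta,b)$ be the set of $z\in\mathbb R^m$ such that $(H_\theta(b,z),z)$ is lexicographically smaller than $(H_\theta(b,u),u)$ for all $u\ne z$ in some neighborhood of $z$. Each such $z$ is the unique lexicographic minimizer on some ball with rational center and radius. Thus $\Lambda(\theta,b)$ is countable. It is also definable, so it is finite.

Put $N=(n+1)m$. For $y\in\mathbb R^n$, let $A_{\theta,y}\subseteq\mathbb R^N$ be the set of $(z_0,\dots,z_n)$ for which some $b\in\mathbb R^p$ satisfies

$$z_0,\dots,z_n\in\Lambda(\theta,b),\qquad H_\theta(b,z_i)-H_\theta(b,z_0)=y_i,\quad i=1,\dots,n .$$

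These sets form a definable family.

Fix $\theta$. The set of $(b,z_0,\dots,z_n)$ with all $z_i\in\Lambda(\theta,b)$ has finite fibers over $\mathbb R^p$, so its dimension is at most $p$. The set $\{(y,z):z\in A_{\theta,y}\}$ is a definable image of it and has dimension at most $p<N+n$. By (O2), the set of $y$ with $\dim A_{\theta,y}=N$ has dimension less than $n$. Consequently,

$$\text{for each }\theta,\text{ there are arbitrarily small }y\text{ for which }A_{\theta,y}\text{ has empty interior.} \tag{14}$$

**Step 2: Finitely many test cubes.** Take $n+1$ pairwise disjoint, equal-sized, axis-parallel closed cubes in $\operatorname{int}U$. Their product is a cube in $\mathbb R^N$. Divide it into $k^N$ equal cells, and let

$$K^\alpha=K_0^\alpha\times\dots\times K_n^\alpha$$

be the closed cube concentric with cell $\alpha$ and of half its side length. We claim that for sufficiently large $k$, chosen independently of $(\theta,y)$, each $A_{\theta,y}$ with empty interior misses some $K^\alpha$.

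By (O3), there is a bound $C$ on the number of components of $\overline{A_{\theta,y}}\cap L$, valid for all $\theta$, all $y$, and all axis-parallel affine subspaces $L\subseteq\mathbb R^N$. Suppose that $A_{\theta,y}$ has empty interior. Its closure $A$ is then nowhere dense by (O2). Translate the grid by less than a quarter of the cell side in each coordinate, so that no grid vertex lies in $A$. Each translated cell still contains its $K^\alpha$.

If $A$ meets a translated closed cell, take a face of that cell of least dimension that meets $A$, possibly the cell itself. This face has positive dimension, and $A$ misses its relative boundary. Its relative interior therefore contains a whole component of $A\cap L$, where $L$ is its affine hull. Each $L$ thus carries at most $C$ such faces.

There are $(k+2)^N-(k+1)^N$ possible subspaces $L$, and each face belongs to at most $2^N$ cells. So $A$ meets at most

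$$2^NC\big((k+2)^N-(k+1)^N\big)$$

cells. This is less than $k^N$ for large $k$, which proves the claim. Fix such a $k$. The tuples $(K_0^\alpha,\dots,K_n^\alpha)$ are those of the lemma.

**Step 3: Every small $y$ is attained in every test cube.** Suppose that (8) holds for some $\theta$ and all $\alpha$. Write $Q^\alpha(t,u)=q^\alpha(t)+H_\theta(b^\alpha(t),u)$. This function is positive on the compact set

$$F^\alpha=\Big\{(t,u)\in T\times U:\ u\notin\bigcup_{i:\,t_i>0}\operatorname{int}K_i^\alpha\Big\}. \tag{15}$$

There are finitely many $\alpha$, so some $\mu>0$ satisfies $Q^\alpha\ge\mu$ on $F^\alpha$ for all $\alpha$. By (14), choose $y$ with $\max_i|y_i|<\mu/2$ such that $A_{\theta,y}$ has empty interior. By Step 2, choose $\alpha$ with $A_{\theta,y}\cap K^\alpha=\emptyset$.

Put $y_0=0$ and $\ell_i(t)=\min_{u\in K_i^\alpha}Q^\alpha(t,u)$. The functions $\ell_i$ are continuous, and $\min_i\ell_i\le0$ by (8). The closed sets

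$$C_i=\Big\{t\in T:\ \ell_i(t)-y_i=\min_j\big(\ell_j(t)-y_j\big)\Big\}$$

cover $T$. For $t\in C_i$, comparison with an index $j$ such that $\ell_j(t)\le0$ gives $\ell_i(t)\le y_i-y_j<\mu$. If $t_i=0$, then $\{t\}\times K_i^\alpha\subseteq F^\alpha$, and so $\ell_i(t)\ge\mu$. Hence $t_i>0$ on $C_i$, and the KKM lemma gives a point $t^*\in\bigcap_iC_i$.

At this point, $\ell_i(t^*)-\ell_0(t^*)=y_i$ and $\ell_i(t^*)<\mu$ for all $i$. Since $T\times\partial K_i^\alpha\subseteq F^\alpha$, all minimizers of $Q^\alpha(t^*,\cdot)$ on $K_i^\alpha$ are interior points. The lexicographically least of them, $z_i$, therefore belongs to $\Lambda(\theta,b^\alpha(t^*))$. The offset $q^\alpha(t^*)$ cancels in differences, so $(z_0,\dots,z_n)\in A_{\theta,y}\cap K^\alpha$. This is a contradiction. $\square$

### E. Proof of Theorem 2

**Statement 1.** Take the tuples of Lemma 3. Choose finitely many pairwise disjoint closed $n$-simplices in $X\setminus\{0\}$, each labeled by an index $\alpha$, such that every closed ball of radius $\varepsilon$ in $X$ contains a simplex with each label. This can be done by placing sufficiently small simplices near the points of a finite $\varepsilon/2$-net of $X$.

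Identify each simplex with $T$ through barycentric coordinates. Let $F\subset X\times U$ be the union of the corresponding copies of the sets (15). The set $F$ is compact, does not contain $(0,0)$, and contains no entire fiber $\{x\}\times U$. By compactness, there is an $r>0$ such that

$$\operatorname{dist}((0,0),F)\ge r,\qquad\max_{u\in U}\operatorname{dist}((x,u),F)\ge r\quad\text{for all }x\in X.$$

Define

$$\chi(x,u)=2\max\{0,\,1-\operatorname{dist}((x,u),F)/r\}. \tag{16}$$

Then $\chi=2$ on $F$, $\chi(0,0)=0$, and $\min_{u\in U}\chi(x,u)=0$ on $X$. Choose a polynomial $P$ within $1/8$ of $\chi$ on $(X\times U)\cup\{(0,0)\}$, and put

$$f(x,u)=\big(P(x,u)-P(0,0)\big)e_1\in\mathbb R^n,\qquad h(x)=B(x)=\|x\|^2-1.$$

Each $x\in X$ has an input with $\|f(x,u)\|\le1/4$, so $B$ is a $\frac12$-contractive-set CBF. On $F$ we have $\|f\|\ge7/4$, so the successor state is outside $X$.

Suppose that an SACBF of the form (3) has a safe set containing a closed ball of radius $\varepsilon$. This ball lies in $X$ and contains a simplex with each label. On these simplices, Definition 2 requires the feasible input sets to be non-empty and to avoid $F$. This is (8), contradicting Lemma 3.

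**Statement 2.** Lemma 3 remains true if each cube is replaced by a smaller cube inside it, because (8) then becomes more restrictive. Fix $\alpha$ and omit it from the notation. We may assume that the centers $\bar z_0,\dots,\bar z_n$ of the cubes are in general affine position.

Since $n\ge m+2$, we have $(n-m)(m+1)\ge n+1$. Partition $\{0,\dots,n\}$ into $n-m$ groups of at most $m+1$ indices, and let $k(i)$ be the group containing $i$. The centers within a group are affinely independent. Hence there are affine functions $L_i$ with $L_i(\bar z_i)=1$ and $L_i(\bar z_j)=0$ for the other $j$ in the group of $i$. Define $\varphi:\mathbb R^{n+1}\times\mathbb R^m\to\mathbb R^{n-m}$ by

$$\varphi_k(t,u)=\sum_{i:\,k(i)=k}t_iL_i(u).$$

This map is affine in $u$, and $\varphi_{k(i)}(t,\bar z_i)=t_i$.

Shrink the cubes about their centers until $|\varphi_{k(i)}(t,u)-t_i|<1/(2n+2)$ on $T\times K_i$. Let $K_i'$ be the concentric closed cube of half the side length, and choose $R>\max_{T\times U}\|\varphi\|$. Put

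$$Y=\bigcup_{i=0}^n\Big\{(u,y)\in K_i'\times\mathbb R^{n-m}:\ \|y\|\le R,\ \ y_{k(i)}\ge\frac1{2n+2}\Big\}\subset\mathbb R^n .$$

For $t\in T$, this set has two properties:

- If $(u,\varphi(t,u))\in Y$, then $u\in\operatorname{int}K_i$ and $t_i>0$ for some $i$.
- Some $i$ has $t_i\ge1/(n+1)$, and for this $i$ we have $(\bar z_i,\varphi(t,\bar z_i))\in\operatorname{int}Y$.

Now restore the index $\alpha$. Let $X$ be the union of the closed unit ball, one closed $n$-simplex $T^\alpha$ for each $\alpha$, and one translate $\xi^\alpha+Y^\alpha$ for each $\alpha$, placed so that all these sets are pairwise disjoint. Let $t^\alpha(x)$ be the affine barycentric coordinates for $T^\alpha$. Choose smooth functions $\psi^\alpha$ equal to $1$ on $T^\alpha$ and to $0$ on the rest of $X$. Define

$$f(x,u)=\sum_\alpha\psi^\alpha(x)\Big(\xi^\alpha+\big(u,\varphi^\alpha(t^\alpha(x),u)\big)\Big).$$

We place the translates far enough apart that $\xi^\alpha+\big(U\times\{y:\|y\|\le R^\alpha\}\big)$ meets $X$ only in $\xi^\alpha+Y^\alpha$.

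The system is smooth and control-affine, and $f(0,0)=0$. States in $T^\alpha$ can be sent into $\operatorname{int}X$ by the second property. All other states of $X$ are sent to $0\in\operatorname{int}X$. Put

$$h(x)=B(x)=\operatorname{dist}(x,X)-\operatorname{dist}(x,\mathbb R^n\setminus X).$$

The continuous function $\min_{u\in U}B(f(x,u))$ is negative on the compact set $X$. Thus $B$ is a contractive-set CBF with safe set $X$.

If an SACBF of the form (3) had safe set $X$, the first property would give (8) on every $T^\alpha$. This contradicts Lemma 3. $\square$

### F. Proof of Corollary 2

The set $W=\{(x,u)\in S\times U:J(x,u)<\min_{u'\in U}J(x,u')+\varepsilon\}$ is admissible, so Lemma 2 gives the first claim.

For the second claim, let $H$ be a tame head of size $p<p^*$. Take $F$ and $J=\chi$ from the proof of Theorem 2(1), and let $\varepsilon=1$. If all minimizers of $H_\theta(b(x),\cdot)$ were $1$-optimal for $J$, this function would select from $(S\times U)\setminus F$. The offset (13) would then give non-empty feasible sets that avoid $F$, contradicting Lemma 3. $\square$
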